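# On the Complements of Sets Learnable via Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan proved that, under the usual criteria, the recursive functions missed by a passive learner form a set that is small neither in measure nor in category. They asked whether this can fail for learners that make queries. We strengthen their theorem, extend it to query learners, and find where it stops being true. It holds for all monadic second-order queries about order. For existential queries in a recursive language, it holds exactly when the existential theory of the language is not high. For queries with addition it fails from two quantifier blocks on, or from three if mind changes are bounded. With two blocks the complement can even have strong dimension zero, although it cannot be empty.

## 1 Introduction

No algorithm learns all recursive functions in the limit. This leaves room for an algorithm that learns nearly all of them, and effective measure and category give "nearly all" a meaning.

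Fortnow et al. [FFG+98, Theorem 6.7 and Corollary 6.8] ruled out such an algorithm for the usual passive criteria. The complement of a learnable set is not *small*: it is neither effectively meager nor of partial recursive measure zero. Their proof requires the criterion to be *reasonable*, that is, invariant under coding into recursive trees. They showed that the classes $Q_iEX[L]$ of Gasarch and Smith [GS92] are not reasonable for $L=[Suc],[<],[+]$. Here the learner may ask questions in the language $L$ with $i$ blocks of quantifiers. They left open whether a query inference class can have a nontrivial small complement.

Our goal is to settle this for every class on their list, with every bound $c$ on mind changes ($c=*$ means no bound). The table shows whether some set in $Q_iEX_c[L]$ has a small complement.

| $L$ | $i=1$ | $i=2$, $c$ finite | $i=2$, $c=*$ | $i\ge3$ |
|---|---|---|---|---|
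| $[Suc]$, $[<]$ | no | no | no | no |
| $[+]$, $[+,<]$ | no | no | yes | yes |

The negative entries come from Theorem 4.3, which contains Corollary 6.8 of [FFG+98], covers more learners, and has a stronger conclusion. It also yields a zero-one law for every recursive language $L$: either $Q_1EX[L]$ learns all recursive functions or no complement is small. Which case occurs depends only on the Turing degree of the existential theory of $L$.

The positive entries answer the open question. They are nontrivial, since queries in $[+,<]$ do not suffice to learn all 0-1 valued recursive functions [GPS92, GH02]. We show that a single learner, using addition and two quantifier blocks, identifies every recursive sequence of positive entropy.

The closest earlier results concern whether *all* recursive functions can be learned. Gasarch and Smith [GS92] showed that they can with addition and multiplication. Adleman and Blum [AB91] showed that a passive learner can do so exactly when it has a high oracle. Stephan [Ste98] showed that queries in $[Suc]$, $[<]$ or $[+]$ do not lower this requirement. The lower bounds for queries in this literature work by restricting the target until the queries become answerable. We use the same idea, but our restrictions must be compatible with any given martingale or meager set. In another direction, Belot [Bel20] extended the meagerness result of [FFG+98] to more tolerant forms of prediction. The sources of other ideas are given where they are used.

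## 2 Technical Preliminaries

**Notation 2.1**

1. We identify $f:\mathbb N\to\{0,1\}$ with the sequence $f(0)f(1)\cdots$. The set of recursive such $f$ is $REC_{0,1}$. Complements are taken in $REC_{0,1}$.
2. The prefix relation is $\sqsubseteq$, and $f{\restriction}n$ is the prefix of length $n$. The set of infinite extensions of a string $\sigma$ is $[\sigma]$.
3. $\varphi_0,\varphi_1,\dots$ is an acceptable programming system. We write $\varphi_e=^af$ if the two differ in at most $a$ places, or in finitely many if $a=*$. Divergence counts as a difference.
4. A *factor* of $f$ is a block of consecutive bits of $f$. If every string is a factor, then $f$ is *disjunctive*. If $f$ has $p_f(k)$ factors of length $k$, its *entropy* is
$$\operatorname{ent}(f)=\lim_k\frac{\log_2p_f(k)}k=\inf_k\frac{\log_2p_f(k)}k.$$
5. A set $B$ is *high* if $\emptyset''\le_TB'$. By Martin's theorem [Mar66], this holds iff $B$ computes a function that eventually dominates each recursive function.

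### 2.1 Measure and Category

We begin with the notions of smallness used in [FFG+98].

**Definition 2.2** A *martingale* is a partial function $m$ from strings to nonnegative rationals with the following property: if $m(\sigma0)$ or $m(\sigma1)$ is defined, then both are, and $m(\sigma)$ is defined and equals their average. It *wins on* $f$ if it is defined on all prefixes of $f$ and unbounded on them. We write $\mu_R(C)=0$ if some total recursive martingale wins on all of $C$, and $\mu_P(C)=0$ if some partial recursive one does.

**Definition 2.3** A set $C$ is *effectively meager* if there are uniformly recursive maps $h_k$ on strings, with $\sigma\sqsubseteq h_k(\sigma)$, such that each $f\in C$ has, for some $k$, no prefix in the range of $h_k$. It is *small* if it is effectively meager or $\mu_P(C)=0$.

The next notion, from [AHLM07], is much more demanding than measure zero.

**Definition 2.4** A set $C$ has *recursive strong dimension zero* if for each $\varepsilon>0$ there is a recursive martingale $m$ such that every $f\in C$ satisfies $m(f{\restriction}n)\ge2^{(1-\varepsilon)n}$ for almost all $n$.

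At the other extreme, we need a notion that says more than "not small."

**Definition 2.5** A *tree* is a nonempty set $P$ of strings closed under prefixes. It is *thick* if, for each $\sigma\in P$, the infinite branches of $P$ through $\sigma$ have positive Lebesgue measure. A set $D$ of strings is *dense in* $P$ if each member of $P$ has an extension in $D\cap P$. A sequence *meets* $D$ if it has a prefix in $D$.

**Definition 2.6** A set $C$ is *pervasive* if, for every thick recursive tree $P$ and every uniformly r.e. sequence of sets dense in $P$, some branch of $P$ meets all these sets and lies in $C$.

Sets of partial recursive measure zero are not closed under union [FFG+98], so we treat unions explicitly.

**Lemma 2.7** *If $C$ is pervasive and $\sigma$ is a string, then $C\cap[\sigma]$ is neither effectively meager nor a finite union of sets of partial recursive measure zero. In particular, $C$ is not small.*

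**Proof:** Suppose the maps $h_k$ witness that $C\cap[\sigma]$ is effectively meager. Their ranges are uniformly r.e. and dense in the tree of strings comparable with $\sigma$. No branch meeting all of them lies in $C$, a contradiction.

Suppose next that on each member of $C\cap[\sigma]$ one of the partial recursive martingales $m_1,\dots,m_k$ wins. Choose $\tau\sqsupseteq\sigma$ at which as many of them as possible are undefined. These are undefined on all extensions of $\tau$. By maximality, the others are defined on all extensions of $\tau$. Let $m$ be the sum of the others, and put $c=m(\tau)+1$.

Let $P$ consist of the prefixes of $\tau$ and those $\rho\sqsupseteq\tau$ such that $m(\rho')<c$ whenever $\tau\sqsubseteq\rho'\sqsubseteq\rho$. This is a recursive tree. For $\rho\in P$ extending $\tau$, the maximal inequality for nonnegative martingales shows that a random extension of $\rho$ leaves $P$ with probability at most $m(\rho)/c<1$. So $P$ is thick. No $m_j$ wins on a branch of $P$, so no branch lies in $C$. This is again a contradiction. ∎

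### 2.2 Learning Theory

**Definition 2.8** A *language* $L$ is a finite list of recursive functions and relations on $\mathbb N$. A *query* is a first-order sentence built from $L$, equality, numerals, and a unary predicate $X$. When the target is $f$, the formula $X(t)$ means $f(t)=1$. We write $\mathrm{Th}_\exists(L)$ for the r.e. set of true existential sentences that do not mention $X$.

A function symbol for the target would give the same power. Since the target is 0-1 valued, such a symbol can be removed by case distinctions without adding quantifiers.

**Definition 2.9** A *learner* is an algorithm that reads values of the target $f$, asks queries about it, and prints conjectures $e_0,e_1,\dots$. It is *passive* if it asks no queries. Suppose it prints infinitely many conjectures on $f$, repetitions being allowed.

1. It *$BC^a$-identifies* $f$ if $\varphi_{e_n}=^af$ for almost all $n$.
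2. It *$EX^a_c$-identifies* $f$ if the conjectures converge, with at most $c$ changes, to an $e$ with $\varphi_e=^af$.

We omit $a$ when $a=0$, and $c$ when $c=*$.

**Definition 2.10** For such a criterion $\mathcal I$, the class $Q\mathcal I[L]$ consists of the sets $S\subseteq REC_{0,1}$ whose members are all $\mathcal I$-identified by one learner with queries in $L$. For $Q_i\mathcal I[L]$ the queries must be prenex with at most $i$ blocks of like quantifiers. For $Q_{\rm mso}\mathcal I[<]$ they are in the language $[<]$ but may also quantify over subsets of $\mathbb N$.

Patching the $n$th conjecture with $f{\restriction}n$ turns $EX^*$-identification into $BC$-identification. A set learned by a team is a finite union of sets learned by single machines. Thus every set in Corollary 6.8 of [FFG+98] is a finite union of passively $BC^a$-identifiable sets, with $a$ finite.

## 3 Passive Learners Miss Pervasive Sets

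In this section we strengthen the theorem on complements for passive learners. The learners may use any r.e. oracle that is not high, and the functions they miss can be found inside any set of the following kind. Both features are needed to handle queries.

**Definition 3.1** A set $G\subseteq\{0,1\}^\omega$ is *$B$-ample* if there is a uniformly $B$-r.e. sequence of sets of strings, each dense in every thick tree, such that every sequence meeting all of them lies in $G$.

The intersection of two $B$-ample sets is $B$-ample. The disjunctive sequences form an $\emptyset$-ample set: almost every sequence has a given factor $w$, so the strings containing $w$ are dense in every thick tree.

The next lemma is essentially known. It follows from Rupprecht's characterization of the oracles that make $REC_{0,1}$ effectively meager, together with Arslanov's completeness criterion (see [BBNN14, Sections 3.2 and 4]). We give a direct proof.

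**Lemma 3.2** *Let $B$ be r.e. and not high. Let $P$ be a thick recursive tree, and let $D_0,D_1,\dots$ be uniformly $B$-r.e. and dense in $P$. Then some recursive branch of $P$ meets every $D_k$.*

**Proof:** Given $\rho\in P$, a search with oracle $B$ finds a proper extension $\tau(\rho)\in P$ that has a prefix in each of $D_0,\dots,D_{|\rho|}$. Let $\tau_s(\rho)$ be the result, if any, of running this search for $s$ steps with the part of $B$ enumerated by stage $s$.

There is $g\le_TB$ such that $\tau_s(\rho)=\tau(\rho)$ whenever $\rho\in P$, $|\rho|\le n$ and $s\ge g(n)$. Indeed, $B$ can find a stage by which these finitely many computations have halted and the enumeration has settled on all numbers they query. Since $B$ is not high, some increasing recursive function $s$ satisfies $s(n)\ge g(n)$ for infinitely many $n$. Call these $n$ *good*.

BEGIN CONSTRUCTION

*Stage 0:* Let $\sigma_0$ be empty.

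*Stage $n+1$:* We have $\sigma_n\in P$ of length $n$. Call $\rho\sqsubseteq\sigma_n$ *active* if $\tau_{s(n)}(\rho)$ is defined, lies in $P$, and properly extends $\sigma_n$. If there is an active $\rho$, take the shortest, and let $\sigma_{n+1}$ be the prefix of $\tau_{s(n)}(\rho)$ of length $n+1$. Otherwise let $\sigma_{n+1}$ be the least one-bit extension of $\sigma_n$ in $P$.

END OF CONSTRUCTION

The limit $f$ is a recursive branch of $P$. Let $n$ be good. From stage $n+1$ on, the approximation to $\tau$ is correct on all prefixes of $\sigma_n$. In particular $\sigma_n$ is active at stage $n+1$. Let $\rho$ be the shortest string active at that stage.

If $\rho'$ is a proper prefix of $\rho$, then $\tau(\rho')$ does not properly extend $\sigma_n$, so $\rho'$ is never active again. The construction therefore follows $\tau(\rho)$ to its end. Thus $\tau(\rho)\sqsubseteq f$ and $|\tau(\rho)|>n$.

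As there are infinitely many good $n$, there are infinitely many $\rho$ with $\tau(\rho)\sqsubseteq f$. Hence $f$ meets every $D_k$. ∎

**Theorem 3.3** *Let $B$ be r.e. and not high, let $G$ be $B$-ample, and let $a\in\mathbb N$. Let $M_1,\dots,M_b$ be passive learners with oracle $B$. Then the recursive $f\in G$ that no $M_j$ $BC^a$-identifies form a pervasive set.*

**Proof:** Fix a thick recursive tree $P$ and a uniformly r.e. sequence $(D_k)$ of sets dense in $P$. Let $E_{j,n}$ be the set of $\sigma\in P$ such that, for some $n'\ge n$,

1. $M_j$ prints conjecture number $n'$, say $e$, having read only bits of $\sigma$, and
2. there are $a+1$ numbers $x<|\sigma|$ at which $\varphi_e(x)$ converges and differs from $\sigma(x)$.

These sets are uniformly $B$-r.e.

Start with the empty string $\sigma_0$, and treat $j=1,\dots,b$ in turn. Suppose that, for some $n_j$, some extension of $\sigma_{j-1}$ in $P$ has no extension in $E_{j,n_j}$. Then let $\sigma_j$ be such an extension, and call $j$ *blocked*. Otherwise let $\sigma_j=\sigma_{j-1}$.

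Let $P'$ be the thick recursive tree of members of $P$ comparable with $\sigma_b$. The following are all dense in $P'$: the $D_k$, the sets witnessing that $G$ is ample, and the $E_{j,n}$ with $j$ not blocked. By Lemma 3.2, a recursive branch $f$ of $P'$ meets them all. Then $f\in G$, and it remains to show that no $M_j$ identifies $f$.

If $j$ is not blocked, then $f$ meets every $E_{j,n}$. So infinitely many conjectures of $M_j$ on $f$ have more than $a$ errors.

Let $j$ be blocked, and suppose that $M_j$ $BC^a$-identifies $f$. Some conjecture $e$, numbered $n_j$ or later, has $\varphi_e=^af$. Choose $\rho$ with $\sigma_b\sqsubseteq\rho\sqsubseteq f$ that contains all bits read before this conjecture is printed. By thickness, $P$ has uncountably many branches through $\rho$. One of them, $f'$, differs from $f$ in infinitely many places. At all but at most $a$ of these places, $\varphi_e$ converges and differs from $f'$. So every sufficiently long prefix of $f'$ extends $\sigma_j$ and lies in $E_{j,n_j}$. This contradicts the choice of $\sigma_j$. ∎

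## 4 Query Classes with Large Complements

In this section we prove the negative entries of the table. The plan is to show that, on an ample set, a passive learner can answer the queries for itself.

For existential queries the point is that a witness involves a bounded number of bits of the target. This permits the alternative familiar from the sunflower lemma: either there are many disjoint witnesses, or a finite set meets all witnesses.

**Lemma 4.1** *For each language $L$ there are a $\mathrm{Th}_\exists(L)$-ample set $G_L$ and an algorithm that, given oracles for $\mathrm{Th}_\exists(L)$ and any $f\in G_L$, answers every existential query about $f$.*

**Proof:** An existential query $\psi$ can be effectively written as a finite disjunction of statements
$$(\exists\bar x)\,[\alpha(\bar x)\wedge f(t_1(\bar x))=b_1\wedge\dots\wedge f(t_l(\bar x))=b_l].$$
Here $\alpha$ has no quantifiers and does not mention $X$, the $t_i$ are terms, and the $b_i$ are bits. Let $k$ bound $l$ over all disjuncts.

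If $\bar x$ satisfies $\alpha$ and the assignments $t_i(\bar x)\mapsto b_i$ are consistent, call the resulting finite function a *pattern*. A pattern has at most $k$ points in its domain, and $f$ satisfies $\psi$ iff it extends a pattern.

Say that $\sigma$ *confirms* $\psi$ if it extends a pattern, and *refutes* $\psi$ if it is compatible with no pattern. Confirmation is r.e. Refutation is decidable from $\mathrm{Th}_\exists(L)$, because $\sigma$ is compatible with a pattern of the displayed disjunct iff
$$(\exists\bar x)\Big[\alpha(\bar x)\wedge\bigwedge_{b_i\ne b_j}t_i(\bar x)\ne t_j(\bar x)\wedge\bigwedge_{i}\ \bigwedge_{y<|\sigma|,\ \sigma(y)\ne b_i}t_i(\bar x)\ne y\Big].$$

Let $D_\psi$ be the set of strings that confirm or refute $\psi$, and let $G_L$ be the set of sequences meeting every $D_\psi$. For $f\in G_L$ we answer $\psi$ by searching for a prefix of $f$ in $D_\psi$. We must show that $D_\psi$ is dense in each thick tree $P$.

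Let $\sigma\in P$. If a branch of $P$ through $\sigma$ satisfies $\psi$, then a long prefix of it confirms $\psi$. So assume there is no such branch.

*Claim.* For each $\tau\in P$ extending $\sigma$ there is $n>|\tau|$ such that the domain of every pattern compatible with $\tau$ meets the interval $[|\tau|,n)$.

If this fails for $\tau$, we can successively choose an infinite sequence of patterns compatible with $\tau$ whose domains are pairwise disjoint from position $|\tau|$ on. A random extension of $\tau$ extends these patterns independently, each with probability at least $2^{-k}$. So almost every extension of $\tau$ satisfies $\psi$. Since $P$ is thick, this contradicts our assumption and proves the claim.

Apply the claim $k+1$ times, each time extending within $P$ to the length it provides. We obtain $\sigma=\tau_0\sqsubseteq\dots\sqsubseteq\tau_{k+1}$ in $P$. The domain of a pattern compatible with $\tau_{k+1}$ would meet all $k+1$ disjoint intervals $[|\tau_j|,|\tau_{j+1}|)$. This is impossible, so $\tau_{k+1}$ refutes $\psi$. ∎

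The next lemma uses the known behavior of finite automata on disjunctive sequences; see Staiger [Sta98].

**Lemma 4.2** *There is an algorithm that, given an oracle for any disjunctive $f$, answers every monadic second-order query about $f$ in the language $[<]$.*

**Proof:** By the theorems of Büchi and McNaughton (see [Tho90]), the query can be effectively converted into a complete deterministic finite automaton that accepts exactly the sequences satisfying it. Acceptance is determined by the set of states visited infinitely often.

Let $U$ be a set of states closed under transitions, and let $V\subseteq U$ be reachable from every state of $U$. Then there is a word whose run from any state of $U$ visits $V$. To build it, take the states $q\in U$ in turn, and append a word leading into $V$ from the state so far reached from $q$.

Call a strongly connected component *final* if no transition leaves it. Every word occurs in $f$ infinitely often. Taking $U$ to be all states and $V$ the union of the final components, we see that the run on $f$ enters a final component $K$. Taking $U=K$ and $V$ a singleton, we see that it visits each state of $K$ infinitely often. So we read $f$ until the run enters a final component, and that component determines the answer. ∎

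We can now extend the theorem on complements. In case 2 we trade mind changes for team members, a device from the study of existential queries (compare [GKP+95]).

**Theorem 4.3** *Let $L$ be a language such that $\mathrm{Th}_\exists(L)$ is not high, and let $a,c\in\mathbb N$. Let $S$ be a finite union of sets, each belonging to one of the classes*

1. $Q_1BC^a[L]$,
2. $Q_2EX^*_c[L]$,
3. $Q_{\rm mso}BC^a[<]$.

*Then $REC_{0,1}-S$ is pervasive.*

**Proof:** Let $B=\mathrm{Th}_\exists(L)$, and let $G$ be the set of disjunctive members of $G_L$. Then $G$ is $B$-ample. By Theorem 3.3 it suffices to find finitely many passive learners with oracle $B$ such that each $f\in S\cap G$ is $BC^a$-identified by one of them.

A learner of type 1 or 3 can be simulated on $G$ by Lemma 4.1 or 4.2. A universal query is answered through its negation.

Let $M$ be a learner of type 2. Up to negation, its queries have the form $(\exists\bar x)\neg\chi(\bar x)$ with $\chi$ existential. Define the *$s$-answer* by restricting the entries of $\bar x$ to numbers below $s$. For $f\in G$, Lemma 4.1 computes $s$-answers from $B$ and $f$. For each fixed query, the $s$-answer is correct for all large $s$.

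For $0\le j\le c$ define a passive learner $N_j$ as follows. To produce its $s$th conjecture, it simulates $s$ steps of $M$ using $s$-answers. It prints the conjecture with which the simulated $M$ made its $j$th mind change, or the first conjecture if $j=0$. If there is no such conjecture, it prints $0$.

Suppose $M$ identifies $f\in G$ with exactly $j$ mind changes. Only finitely many steps and queries precede the last change, or the first conjecture if $j=0$. For large $s$ the simulation is correct up to that point. So $N_j$ converges to the final conjecture of $M$ and $EX^*$-identifies $f$. After patching, it $BC$-identifies $f$. ∎

For existential queries, the hypothesis on $L$ cannot be weakened.

**Corollary 4.4** *For every language $L$ the following are equivalent.*

1. *$\mathrm{Th}_\exists(L)$ is high.*
2. *$REC_{0,1}\in Q_1EX[L]$.*
3. *Some set in $Q_1EX[L]$ has a small complement.*
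4. *For some $a\in\mathbb N$, some finite union of sets in $Q_1BC^a[L]$ has a complement that is not pervasive.*

**Proof:** Assume 1. Queries without $X$ let a learner compute a function $g$ that eventually dominates each recursive function. As in [AB91], the learner finds the least pair $\langle e,k\rangle$ such that $\varphi_e(x)$ converges to $f(x)$ within $k+g(x)$ steps for all $x$ read so far, and prints $e$. For recursive $f$ some pair passes this test forever. The learner converges to the least such pair, whose program computes $f$. This proves 2.

Clearly 2 implies 3. Lemma 2.7 shows that 3 implies 4, and Theorem 4.3 shows that 4 implies 1. ∎

Thus the conclusion of Theorem 6.7 of [FFG+98] holds for every class $Q_1EX[L]$, reasonable or not.

## 5 Query Classes with Small Complements

In this section we prove the positive entries of the table. The sets to be learned are
$$S_{\rm dis}=\{f\in REC_{0,1}:f\text{ is disjunctive}\},\qquad S_{\rm ent}=\{f\in REC_{0,1}:\operatorname{ent}(f)>0\}.$$
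Note that $S_{\rm dis}\subseteq S_{\rm ent}$. A standard argument shows that their complements are small.

**Lemma 5.1** *The complement of $S_{\rm dis}$ is effectively meager and has recursive measure zero. The complement of $S_{\rm ent}$ has, in addition, recursive strong dimension zero.*

**Proof:** For meagerness, let $h_k(\sigma)$ be $\sigma$ followed by the $k$th string.

Effectively list all nonempty sets $V_0,V_1,\dots$ of strings of a common positive length. Let $\nu_j$ be the law of a sequence consisting of $j$ fair bits followed by independent, uniformly chosen members of $V_j$. Put
$$m(\sigma)=\sum_j2^{-j-1}\,2^{|\sigma|}\nu_j([\sigma]).$$
For $j\ge|\sigma|$ we have $2^{|\sigma|}\nu_j([\sigma])=1$. So $m$ is a rational-valued recursive martingale.

If $V_j$ is the set of factors of $f$ of length $k$, then $\nu_j([f{\restriction}n])\ge2^{-j}p_f(k)^{-n/k-1}$. Since $k$ is arbitrary,
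$$\liminf_n\frac{\log_2m(f{\restriction}n)}n\ge1-\operatorname{ent}(f).$$
A sequence that is not disjunctive has entropy less than 1, so both assertions follow. ∎

Our learners will ask whether the target contains a record of a halting computation. Coding computations with addition and a free predicate is classical [Hal91]. Finding codes inside a sufficiently rich fixed predicate is also an established method [BJW93, KNO26]. Our task is to do it with only two quantifier blocks, knowing nothing about the target except that its entropy is positive.

Positive entropy is known to give a set of positions of positive density on which all bit patterns occur (see [KL07]). By Szemerédi's theorem, all patterns then occur on long arithmetic progressions. To keep the queries simple we need more: a long window before each point of the progression must be independent of the pattern.

**Lemma 5.2** *Let $\operatorname{ent}(f)>0$ and $n\ge1$. There are integers $d,r$ with $d/2\le r<d$, and strings $w_0,\dots,w_{n-1}$ of length $r$, with the following property. For every $z\in\{0,1\}^n$ there is $x\ge r$ such that, for all $i<n$, we have $f(x+id)=z_i$ and the $r$ bits of $f$ just before position $x+id$ form $w_i$.*

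**Proof:** We use two theorems of ergodic theory.

- *The variational principle* [Wal82]: the topological entropy of a subshift is the supremum of the entropies of its invariant probability measures.
- *Multiple recurrence* [Fur77]: if $T$ preserves a probability measure and $\Pr(E)>0$, then $\limsup_{d\to\infty}\Pr\big(\bigcap_{i<n}T^{-id}E\big)>0$.

Apply the first to the closure of the shift orbit of $f$, and extend the resulting process to negative times. We get a stationary binary process $(Y_j)_{j\in\mathbb Z}$ of entropy rate $\eta>0$ in which every word of positive probability is a factor of $f$. Let $T$ be the shift. Write $H$ for Shannon entropy with natural logarithms, and put $H_r=H(Y_0,\dots,Y_{r-1})$. By the basic properties of the entropy rate,
$$r\eta\le H_r=r\eta+o(r),\qquad H(Y_0\mid Y_{-r},\dots,Y_{-1})\to\eta=H(Y_0\mid Y_j,\ j<0).$$
In the rest of the proof $n$ is fixed and $d\to\infty$.

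*Step 1: choosing $r$.* For $r\le d$ let $A_r$ be the joint entropy of the $n$ windows $(Y_{id},\dots,Y_{id+r-1})$, $i<n$. Then
$$A_d=H_{nd}\ge nd\eta,\qquad A_{\lceil d/2\rceil}\le nH_{\lceil d/2\rceil}=n\lceil d/2\rceil\eta+o(d).$$
By averaging, some $r=r(d)$ with $d/2\le r<d$ has $A_{r+1}-A_r\ge n\eta-o(1)$.

For this $r$, let $W_i$ be the $i$th window and let $Z_i=Y_{id+r}$ be the bit following it. Put $W=(W_i)_{i<n}$ and $Z=(Z_i)_{i<n}$. We have $H(Z\mid W)=A_{r+1}-A_r$ and $H(Z_i\mid W_i)=\eta+o(1)$. Hence
$$\varepsilon_d:=\sum_{i<n}H(Z_i\mid W_i)-H(Z\mid W)\le o(1).$$

*Step 2: missing patterns are rare.* Let $w$ be a value of $W$ of positive probability. Let $\pi_w$ be the law of $Z$ given $W=w$. Let $\kappa_w$ be the product, over $i<n$, of the laws of $Z_i$ given $W_i=w_i$. Expanding the entropies gives
$$\varepsilon_d=\sum_w\Pr(W=w)\sum_{z\in\operatorname{supp}\pi_w}\pi_w(z)\ln\frac{\pi_w(z)}{\kappa_w(z)}.$$
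By Jensen's inequality, the inner sum is at least
$$-\ln\kappa_w(\operatorname{supp}\pi_w)\ \ge\ 1-\kappa_w(\operatorname{supp}\pi_w)\ \ge\ 0.$$

Call $w$ *$\delta$-balanced* if $\delta\le\Pr(Z_i=1\mid W_i=w_i)\le1-\delta$ for every $i$. If $w$ is $\delta$-balanced and $\pi_w$ omits some $z$, then the inner sum is at least $\delta^n$. So, for fixed $\delta>0$,
$$\Pr\big(W\text{ is $\delta$-balanced and }\operatorname{supp}\pi_W\ne\{0,1\}^n\big)\le\delta^{-n}\varepsilon_d\to0.\tag{1}$$

*Step 3: balanced values are not rare.* Let $g=\Pr(Y_0=1\mid Y_j,\ j<0)$ and $g_r=\Pr(Y_0=1\mid Y_{-r},\dots,Y_{-1})$. Since $\eta>0$, there is $\delta>0$ such that the event $E=\{2\delta\le g\le1-2\delta\}$ has positive probability. Put $E_r=\{\delta\le g_r\le1-\delta\}$. By the martingale convergence theorem $g_r\to g$ almost surely, so $\Pr(E-E_r)\to0$. By stationarity,
$$\Pr(W\text{ is $\delta$-balanced})=\Pr\Big(\bigcap_{i<n}T^{-id}E_r\Big)\ge\Pr\Big(\bigcap_{i<n}T^{-id}E\Big)-n\Pr(E-E_r).$$
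By multiple recurrence, the right side has a positive upper limit.

Comparing this with (1), we find $d$ and $w$ such that $\pi_w$ has full support. For each $z$, some word of length $nd$ and positive probability realizes $W=w$ and $Z=z$. This word occurs in $f$, say from position $x_0$ on. Take $x=x_0+r$. ∎

We now write down the query. Two factors supplied by Lemma 5.2 may disagree off the progression, but only in the first half of each gap. Reflection moves these disagreements into the second half. So intersecting the set of disagreements with its mirror image isolates the progression, and this costs no alternation of quantifiers.

**Lemma 5.3** *From a Turing machine $N$ one can compute an $\exists\forall$ formula $\Theta_N(d,p)$ in the language $[+]$ with the predicate $X$, such that the following hold for all $f\in\{0,1\}^\omega$ and $t\in\mathbb N$.*

1. *If $f$ satisfies $\Theta_N(d,td)$ for some $d$, then $N$ accepts $t$.*
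2. *If $N$ accepts $t$ and $\operatorname{ent}(f)>0$, then $f$ satisfies $\Theta_N(d,td)$ for some $d$.*
3. *If $N$ accepts $t$ and $f$ is disjunctive, then $f$ satisfies $\Theta_N(1,t)$.*

**Proof:** We may assume that $N$ has a single one-way tape, starts on a blank leftmost cell followed by $1^t$, and never moves off the left end. A halting configuration is repeated forever.

Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a marker $\#$. Write $\square$ for the blank and $\triangleright$ for the pair of the initial state and $\square$. A symbol is *accepting* if it contains the accepting state. Let $F:\Gamma^3\to\Gamma$ give the next content of a cell from the contents of that cell and its two neighbors. A marker always remains a marker, so a head that moves onto it disappears.

For $R\ge t+2$ define a sequence over $\Gamma$ by
$$\gamma_0\cdots\gamma_R=\#\,\triangleright\,1^t\,\square^{R-t-2}\,\#,\qquad\gamma_{j+1+R}=F(\gamma_j,\gamma_{j+1},\gamma_{j+2})\quad(j\ge0).\tag{2}$$
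Its rows of length $R$ are the successive configurations of $N$ for as long as the head stays between the markers. If the head disappears, no state occurs again. Thus $N$ accepts $t$ iff, for some $R\ge t+2$, the sequence (2) contains an accepting symbol.

Identify $\Gamma$ with a subset of $\{0,1\}^k$. Given numbers $\ell,x,y,z_1,\dots,z_k$, put
$$A=\{u\le\ell:\ f(x+u)\ne f(y+u)\ \text{ and }\ f(x+\ell-u)\ne f(y+\ell-u)\},$$
$$C(u)=(f(z_1+u),\dots,f(z_k+u)).$$
The formula $\Theta_N(d,p)$ says that there exist $\ell,x,y,z_1,\dots,z_k,s,q$ satisfying four conditions.

- **(a)** We have $d>0$ and $0\in A$. If $u\in A$ and $u<\ell$, then $u+d\in A$. If $u,u'\in A$ and $u<u'$, then $u+d\le u'$.
- **(b)** We have $s\in A$, $s>p+d$, $C(0)=C(s)=\#$ and $C(d)=\triangleright$. For $u\in A$, we have $C(u)=1$ if $d<u\le p+d$, and $C(u)=\square$ if $p+d<u<s$.
- **(c)** If $u\in A$, $u+d+s\le\ell$, and $C(u),C(u+d),C(u+2d)\in\Gamma$, then
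$$C(u+d+s)=F(C(u),C(u+d),C(u+2d)).$$
- **(d)** We have $q\in A$, and $C(q)$ is accepting.

We first count quantifiers. Statements about values of $C$ need none. Let $\beta(u,v)$ be the quantifier-free formula saying that $f(x+u)\ne f(y+u)$ and $f(x+v)\ne f(y+v)$. Then
$$u\in A\iff(\exists v)[u+v=\ell\wedge\beta]\iff(\forall v)[u\ne\ell+v+1\wedge(u+v=\ell\to\beta)],$$
$$u<u'\iff(\exists v)[u+v+1=u']\iff(\forall v)[u\ne u'+v].$$
Every Boolean combination of these relations and quantifier-free formulas therefore has a universal definition. So (a)–(d) are universal, and $\Theta_N$ has the form $\exists\forall$.

For item 1, suppose the conditions hold with $p=td$. By (a), $\ell$ is a multiple of $d$ and $A=\{0,d,2d,\dots,\ell\}$. By (b), $s=Rd$ for some $R\ge t+2$, and $C(jd)=\gamma_j$ for $j\le R$. By (c) and induction, $C(jd)=\gamma_j$ whenever $jd\le\ell$. By (d), the sequence (2) contains an accepting symbol.

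For item 2, choose $R$ and $j_0$ such that $\gamma_{j_0}$ is accepting. Apply Lemma 5.2 with $n>\max(R,j_0)$, and put $\ell=(n-1)d$, $s=Rd$ and $q=j_0d$. Using its conclusion once for each of the $k$ coordinates, choose $z_1,\dots,z_k$ so that $C(jd)=\gamma_j$ for all $j<n$. Let $x$ and $y$ be the positions it provides for $0^n$ and $1^n$.

Every multiple of $d$ up to $\ell$ then lies in $A$. Suppose $u\le\ell$ is not a multiple of $d$. The remainders of $u$ and $\ell-u$ modulo $d$ add up to $d$. So one of these two numbers, say $v$, satisfies $0<id-v\le d/2\le r$ for some $i<n$. Then $f(x+v)$ and $f(y+v)$ are the same bit of $w_i$, and so $u\notin A$. Thus $A=\{0,d,\dots,\ell\}$, and (a)–(d) hold.

For item 3, make the same choices with $d=1$. The positions exist because every string is a factor of $f$, and $A=\{0,1,\dots,\ell\}$ is immediate. ∎

Once halting questions can be asked, learning proceeds as it does with multiplication in [GS92].

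**Theorem 5.4** *$S_{\rm ent}\in Q_2EX[+]$ and $S_{\rm dis}\in Q_3EX_0[+]$.*

**Proof:** Let $\Theta_{e,b}$ be the formula of Lemma 5.3 for a machine that accepts $t$ iff $\varphi_e(t)$ converges to $b$.

For fixed $t$, the product $td$ is the term $d+\dots+d$, or $0$ if $t=0$. So
$$\psi_{e,t,b}=(\exists d)\,\Theta_{e,b}(d,td)$$
is a query with two blocks. If the target $f$ has positive entropy, then $\psi_{e,t,b}$ is true iff $\varphi_e(t)$ converges to $b$.

The first learner keeps a candidate $e$, initially $0$. At stage $n$ it asks $\psi_{e,t,f(t)}$ for all $t\le n$. It increases $e$ by one if some answer is negative, and then prints $e$. For $f\in S_{\rm ent}$, each incorrect candidate is eventually abandoned and the first correct one is kept.

The second learner asks, for $e=0,1,\dots$, the query
$$(\forall t)\big[(X(t)\wedge\Theta_{e,1}(1,t))\vee(\neg X(t)\wedge\Theta_{e,0}(1,t))\big].$$
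This has a prenex form $\forall\exists\forall$. For disjunctive $f$ it is true iff $\varphi_e=f$. The learner waits for the first positive answer and prints that $e$ forever. ∎

**Corollary 5.5** *Let $L$ be one of $[Suc]$, $[<]$, $[+]$, $[+,<]$. Let $i\ge1$ and $c\in\mathbb N\cup\{*\}$.*

1. *Suppose $L$ contains $+$, and either $i\ge3$, or $i=2$ and $c=*$. Then some set in $Q_iEX_c[L]$ has a complement that is both effectively meager and of recursive measure zero. If $c=*$, the complement can also have recursive strong dimension zero. Nevertheless $REC_{0,1}\notin Q_iEX_c[L]$.*
2. *In all other cases, every finite union of sets in $Q_iEX_c[L]$ has a pervasive complement. The same holds for $QEX[Suc]$ and $QEX[<]$.*

**Proof:** Item 1 follows from Lemma 5.1, Theorem 5.4, and the theorem that $REC_{0,1}\notin QEX[+,<]$ [GPS92, GH02].

For item 2, note that $\mathrm{Th}_\exists([+,<])$ is recursive by Presburger's theorem. Cases 1 and 2 of Theorem 4.3 therefore cover the languages with addition. Case 3 covers the others, since successor is definable from order. ∎

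## 6 Conclusions and Open Problems

Invariance under recursive trees is not needed for complements to be large. They are pervasive for monadic second-order queries about order, and for existential queries in any language where such queries cannot learn everything. The invariance hypothesis cannot simply be deleted, however. With addition and one alternation of quantifiers, a learner must still miss some recursive sequence, but it need miss only sequences of entropy zero.

Two questions remain. We do not know whether $S_{\rm ent}\in Q_3EX_0[+]$, which would give dimension zero in every positive entry of the table. We also do not know whether items 2 and 3 of Corollary 4.4 remain equivalent when the language contains nonrecursive relations. Our proof depends on the existential theory being r.e.

## References

[AB91] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56, 1991.

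[AHLM07] K. Athreya, J. Hitchcock, J. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM Journal on Computing*, 37, 2007.

[BBNN14] J. Brendle, A. Brooke-Taylor, K. M. Ng, and A. Nies. An analogy between cardinal characteristics and highness properties of oracles. arXiv:1404.2839, 2014.

[Bel20] G. Belot. Absolutely no free lunches! arXiv:2005.04791, 2020.

[BJW93] P. Bateman, C. Jockusch, and A. Woods. Decidability and undecidability of theories with a predicate for the primes. *Journal of Symbolic Logic*, 58, 1993.

[FFG+98] L. Fortnow, R. Freivalds, W. Gasarch, M. Kummer, S. Kurtz, C. Smith, and F. Stephan. On the relative sizes of learnable sets. *Theoretical Computer Science*, 197, 1998.

[Fur77] H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *Journal d'Analyse Mathématique*, 31, 1977.

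[GH02] W. Gasarch and G. Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117, 2002.

[GKP+95] W. Gasarch, E. Kinber, M. Pleszkoch, C. Smith, and T. Zeugmann. Learning via queries with teams and anomalies. *Fundamenta Informaticae*, 23, 1995.

[GPS92] W. Gasarch, M. Pleszkoch, and R. Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57, 1992.

[GS92] W. Gasarch and C. Smith. Learning via queries. *Journal of the ACM*, 39, 1992.

[Hal91] J. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. *Journal of Symbolic Logic*, 56, 1991.

[KL07] D. Kerr and H. Li. Independence in topological and $C^*$-dynamics. *Mathematische Annalen*, 338, 2007.

[KNO26] T. Karimov, J. Nieuwveld, and J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.

[Mar66] D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12, 1966.

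[Sta98] L. Staiger. Rich $\omega$-words and monadic second-order arithmetic. In *Computer Science Logic (CSL '97)*. Springer-Verlag, 1998.

[Ste98] F. Stephan. Learning via queries and oracles. *Annals of Pure and Applied Logic*, 94, 1998.

[Tho90] W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, volume B. Elsevier, 1990.

[Wal82] P. Walters. *An Introduction to Ergodic Theory*. Springer-Verlag, 1982.
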